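# OPTIMAL ZEROTH-ORDER RIEMANNIAN OPTIMIZATION ON FIXED-RANK MANIFOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zeroth-order (ZO) methods fine-tune a model with forward passes only, and a fixed-rank constraint confines the update to a manifold of small intrinsic dimension $d$. The existing guarantee for this problem bounds the mean squared Riemannian gradient after $Q$ forward passes by $O(Q^{-1/2})$, provided the trajectory avoids rank-deficient matrices. We give a method that attains
$$O\big((dL\Delta\sigma/Q)^{2/3}+d(L\Delta+\sigma^2)/Q\big)$$
with $Q$ forward passes in expectation. Here $L$ is the smoothness of the sampled losses, $\Delta$ the initial gap, and $\sigma$ the noise level. No bound on singular values, gradients, step lengths, or third derivatives is needed, and it suffices to bound the noise on tangent spaces. In high dimension, we prove that the resulting cost $dL\Delta\sigma\varepsilon^{-3}$ of finding an $\varepsilon$-stationary point is optimal for our problem class, up to an absolute constant, for all block shapes and ranks.

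## 1 INTRODUCTION

Forward-only fine-tuning avoids storing activations (Malladi et al., 2023). Anonymous (2026) combine it with a fixed-rank constraint on each block of the update. Their method, ZO-RGD, takes finite differences along random tangent directions. After $Q$ forward passes, their main theorem bounds the average squared Riemannian gradient by
$$O\Big(\sqrt{\bar D L_R\Delta\sigma_D^2/Q}+\bar D L_R\Delta/Q\Big),\qquad L_R=L+2G_\infty/\sigma_{\min},\tag{1}$$
plus a finite-difference bias. Here $\bar D$ is the ambient dimension and $\sigma_D^2$ is a weighted tangent variance. The theorem assumes that, along the trajectory, singular values stay above $\sigma_{\min}$, gradients below $G_\infty$, and steps below $\sigma_{\min}/2$.

In Euclidean space, smooth samples permit the faster rate $Q^{-2/3}$ through variance reduction. On fixed-rank manifolds there is a geometric obstacle. For small $t$, the matrices $t\,uv^\top$ are all close together, but their tangent spaces can be very different. Thus even a linear loss has no Lipschitz Riemannian gradient, and a tangent estimate can become useless after one step. Estimating the ambient gradient avoids this problem but costs a factor $\bar D$.

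We use an ambient estimate whose error may be large in Frobenius norm but is small on all relevant tangent spaces at once. Our contributions are as follows:

1. We construct a recursive ZO estimator whose cost depends on $d$, uniformly up to the rank-deficient boundary and for arbitrarily large ambient gradients.
2. We improve the exponent in (1) from $1/2$ to $2/3$, with $d$ and $L$ in place of $\bar D$ and $L_R$, and with no trajectory assumption (Theorem 1).
3. We prove a matching lower bound for randomized algorithms that may query anywhere and reuse samples (Theorem 2).

## 2 RELATED WORK

**Low-rank adaptation.** For factorized updates, Wang et al. (2026) obtain a small factor gradient with $O(\varepsilon^{-6})$ variance-reduced gradient calls. Allen et al. (2026) recover gradients from $O(r(m+n))$ noiseless Gaussian probes when the gradients are approximately low-rank. We assume nothing about their spectrum. Controlling Gaussian back-projections in operator norm is a familiar idea from matrix sensing (Candès & Plan, 2011).

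**Zeroth-order variance reduction.** Our recursion follows SARAH and SPIDER (Nguyen et al., 2017; Fang et al., 2018). ZO versions of SPIDER cost $O(\bar D\varepsilon^{-3})$ in Euclidean space (Fang et al., 2018; Ji et al., 2019). The proximal method of Xu et al. (2019) accommodates rank constraints, and implementing it with coordinate differences also costs $O(\bar D\varepsilon^{-3})$.

**Riemannian optimization on fixed-rank matrix manifolds.** Li et al. (2022) prove an $O(d\varepsilon^{-4})$ ZO bound under retraction smoothness. Ma & Huang (2026) extend this order to incomplete manifolds under curvature and compactness conditions. Riemannian SPIDER (Zhang et al., 2018; Zhou et al., 2018) uses $O(\varepsilon^{-3})$ gradients but requires Lipschitz Riemannian gradients. Our update is the retraction-free step of Schneider & Uschmajew (2015). We know of no earlier $O(d\varepsilon^{-3})$ bound that is uniform over a fixed-rank manifold.

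**Lower bounds.** Hidden chains with soft projections come from Carmon et al. (2020) and Arjevani et al. (2023); the latter prove a first-order $\Omega(\varepsilon^{-3})$ bound under mean-squared smoothness. Xia & Yuan (2026) prove a Euclidean ZO bound $\Omega(d\varepsilon^{-4})$ when the mean loss is smooth and the samples are Lipschitz. Our instance shares their division into chain and workspace variables, their radial confinement, and their stagewise simulation. We need smooth samples, and we must also handle the additional critical points created by the manifold.

## 3 PRELIMINARIES

### 3.1 Zeroth-order optimization

Let $f(x)=\mathbb E_\xi F(x;\xi)$. An algorithm draws independent samples and may evaluate any drawn sample at any ambient point. Each evaluation costs one forward pass. For a radius $\mu>0$, set
$$\mathsf D_\xi(x;v)=\frac{F(x+\mu v;\xi)-F(x-\mu v;\xi)}{2\mu}.$$
If $\nabla F(\cdot;\xi)$ is $L$-Lipschitz, then
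$$|\mathsf D_\xi(x;v)-\langle\nabla F(x;\xi),v\rangle|\le L\mu\|v\|^2/2.\tag{2}$$
Unmarked norms are Euclidean or Frobenius. The letters $c,C$ denote positive absolute constants.

### 3.2 Fixed-rank manifold geometry

Let $\mathcal M_r^{m\times n}$ be the set of $m\times n$ matrices of rank $r$. At a point with thin SVD $X=U\Sigma V^\top$, the tangent projector is $P_XZ=Z-(I-UU^\top)Z(I-VV^\top)$. The matrices $UU^\top Z$ and $ZVV^\top$ are tangent, and
$$\|P_XZ\|^2\le\|U^\top Z\|^2+\|ZV\|^2.\tag{3}$$

## 4 PROPOSED METHOD

### 4.1 Problem formulation

As in Anonymous (2026), we minimize $f$ over
$$\mathcal X=\prod_{\ell=1}^N\mathcal M_{r_\ell}^{m_\ell\times n_\ell}\times\mathbb R^{d_0}\ \subset\ \mathcal E=\prod_{\ell=1}^N\mathbb R^{m_\ell\times n_\ell}\times\mathbb R^{d_0}.$$
Put
$$d_\ell=r_\ell(m_\ell+n_\ell-r_\ell),\qquad c_\ell=\frac{m_\ell n_\ell}{d_\ell},\qquad d=d_0+\sum_{\ell=1}^Nd_\ell,\qquad \bar D=\dim\mathcal E.$$
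The tangent projector at $x$ is $P_x$, with blocks $P_{x,\ell}$, and $\operatorname{grad}f(x)=P_x\nabla f(x)$. After transposing blocks, $m_\ell\le n_\ell$. For the upper bound we assume $\log N\le m_\ell+n_\ell$ for all $\ell$, which only excludes exponentially many blocks.

**Assumption A (smoothness).** Each $F(\cdot;\xi)$ has an $L$-Lipschitz gradient on $\mathcal E$, $\mathbb E\nabla F=\nabla f$, and $f(x_0)-\inf_{\mathcal X}f\le\Delta$.

**Assumption B (noise).** Let $\mathcal N(x)=\nabla F(x;\xi)-\nabla f(x)$. At least one of the following holds throughout $\mathcal X$:

- **(B1)** $\mathbb E\|P_{x,\ell}\mathcal N_\ell(x)\|^2\le\sigma_\ell^2$ and $\mathbb E\|\mathcal N_0(x)\|^2\le\sigma_0^2$, where $\sigma_D^2:=\sigma_0^2+\sum_{\ell\ge1} c_\ell\sigma_\ell^2\le\sigma^2$.
- **(B2)** $\mathbb E\|\mathcal N(x)\|^2\le\sigma^2$.

Assumptions A and (B1) are the gradient-smoothness, gap, and variance conditions behind (1). We impose them globally instead of along a realized trajectory.

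### 4.2 ZO Riemannian gradient estimation

Given an accuracy $\varepsilon>0$ and a sufficiently large absolute integer $C_0$, set
$$q=\max\{1,\lceil\sigma/\varepsilon\rceil\},\quad R=\frac{q\varepsilon}{L},\quad B_0=C_0dq^2,\quad B_1=C_0dq,\quad 0<\mu\le\frac{\varepsilon}{C_0Lq\bar D^2}.$$
The method runs in epochs. We call the first iterate $a$ of an epoch its *anchor*.

**Weighted probes.** Condition (B1) does not directly bound normal noise. We therefore damp normal probes according to how far the tangent space can turn. Let $\tau_{\ell,j}^2$ be the sum of the $j$ smallest nonzero squared singular values of $a_\ell$. Define
$$R_\ell^2=\frac{d_\ell}{d}R^2,\qquad w_\ell^2=\max_{1\le j\le r_\ell}\frac{j}{r_\ell}\min\Big\{1,\frac{R_\ell^2}{\tau_{\ell,j}^2}\Big\}\in(0,1].\tag{4}$$
Let $\mathcal W$ act as $P_{a,\ell}+w_\ell(I-P_{a,\ell})$ on block $\ell$ and as the identity on $\mathbb R^{d_0}$.

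**Reference sample.** Each epoch draws one sample $\xi^\circ$ and tracks $\nabla f(x_t)-\nabla F(a;\xi^\circ)$. The subtraction removes the dependence on the size of $\nabla f(a)$. Each sum below uses fresh samples $\xi_i$ and fresh standard Gaussians $Z_i\in\mathcal E$. At the anchor,
$$M_t=\frac1{B_0}\sum_{i=1}^{B_0}\big[\mathsf D_{\xi_i}(a;\mathcal WZ_i)-\mathsf D_{\xi^\circ}(a;\mathcal WZ_i)\big]\mathcal W^{-1}Z_i.\tag{5}$$
At later iterates of the epoch,
$$M_t=M_{t-1}+\frac1{B_1}\sum_{i=1}^{B_1}\big[\mathsf D_{\xi_i}(x_t;Z_i)-\mathsf D_{\xi_i}(x_{t-1};Z_i)\big]Z_i.\tag{6}$$
We restore the reference gradient only on the current tangent space. With an orthonormal basis $b_1,\dots,b_d$ of $T_{x_t}\mathcal X$, set
$$G_t=P_{x_t}M_t+\sum_{j=1}^d\mathsf D_{\xi^\circ}(a;b_j)\,b_j.\tag{7}$$

### 4.3 ZO Riemannian optimization algorithm

**Algorithm 1 (anchored ZO descent).** Start an epoch at $x_0\in\mathcal X$. For $t=0,\dots,T-1$:

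1. If $x_t$ is an anchor, draw $\xi^\circ$, form $\mathcal W$, and use (5). Otherwise use (6).
2. Compute $G_t$ from (7).
3. In each matrix block, with current singular factors $U,V$, let $D_{t,\ell}$ be whichever of $UU^\top G_{t,\ell}$ and $G_{t,\ell}VV^\top$ has larger norm. Let $D_{t,0}=G_{t,0}$.
4. Set $x_{t+1}=x_t-\eta_tD_t$, with $\eta_t$ uniform on $[1/(4L),1/(2L)]$.
5. Make $x_{t+1}$ a new anchor if the epoch has taken $q$ steps, or if the squared lengths of its steps sum to more than $q\varepsilon^2/L^2$.

Step 4 keeps the columns or the rows of each block in a fixed $r_\ell$-dimensional space. Moreover, $\det(\Sigma-\eta U^\top G_{t,\ell}V)$ is a nonzero polynomial in $\eta$. Hence all iterates lie in $\mathcal X$ almost surely. By Step 5 and Cauchy–Schwarz, every iterate is within distance $R$ of the anchor of its epoch.

**Remark 1 (memory and sample reuse).** No activations are stored. The tracker $M_t$ needs one dense array, or $O(dq^2)$ scalars and a seed. This is more state than ZO-RGD keeps. Samples are also evaluated at more than two points, and our bounds count all such evaluations.

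## 5 THEORETICAL RESULTS

Two propositions describe the estimator, and two theorems give the upper and lower bounds. Their proofs are in Appendices A–C. Define the seminorms
$$|H|_*=\sup_{x\in\mathcal X}\|P_xH\|,\qquad |H|_a=\sup_{x\in\mathcal X,\ \|x-a\|\le R}\|P_x\mathcal W^{-1}H\|.$$

**Proposition 1 (Width and variance).** *Let $a\in\mathcal X$ and let $Z$ be standard Gaussian in $\mathcal E$. Then $\mathbb E|Z|_*^2\le48d$ and $\mathbb E|Z|_a^2\le120d$. Under Assumptions A and B, also $\mathbb E\|\mathcal W\mathcal N(a)\|^2\le5\sigma^2+2L^2R^2$.*

These bounds do not involve the singular values of $a$. They yield an estimate that remains accurate however the tangent space turns.

**Proposition 2 (Accuracy over an epoch).** *Under Assumptions A and B, conditionally on the history before an epoch,*
$$\mathbb E\max_{t\text{ in the epoch}}\|G_t-\operatorname{grad}f(x_t)\|^2\le\varepsilon^2/100.$$

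**Theorem 1 (Convergence without trajectory conditions).** *Let Assumptions A and B hold, and run Algorithm 1 with $T=\lceil64L\Delta/\varepsilon^2\rceil$. Then*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\operatorname{grad}f(x_t)\|^2\le\varepsilon^2,$$
*and the expected number of forward passes is at most*
$$Cd\Big(\frac{L\Delta\sigma}{\varepsilon^3}+\frac{L\Delta+\sigma^2}{\varepsilon^2}+1\Big).\tag{8}$$

Solving (8) for $\varepsilon$ gives the rate in the abstract for budgets $Q\ge2Cd$. When $\varepsilon^2\le L\Delta$, (8) is at most a constant times the cost implied by (1) with $\sigma=\sigma_D$. Its first term dominates when $\varepsilon\le\min\{\sigma,L\Delta/\sigma\}$.

**Theorem 2 (Matching lower bound).** *Fix any block shapes and ranks, and suppose*
$$\varepsilon\le c\min\Big\{\sigma,\frac{L\Delta}{\sigma}\Big\},\qquad d\ge C\,\frac{L\Delta}{\sigma\varepsilon}\log\frac{d\sigma}{\varepsilon}.$$
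*For every randomized algorithm using at most $c\,dL\Delta\sigma/\varepsilon^3$ forward passes, there is an instance $(x_0,F)$ satisfying Assumptions A and (B2) on which its output $\hat x\in\mathcal X$ obeys*
$$\mathbb P\big(\|\operatorname{grad}f(\hat x)\|>2\varepsilon\big)\ge3/4.$$
*The sampled losses also have third derivatives bounded by $L^2/\sigma$.*

The same order is necessary for expected cost. If $\mathbb E\|\operatorname{grad}f(\hat x)\|^2\le\varepsilon^2$ on all instances, stop the algorithm at four times its worst-case expected cost. Two applications of Markov's inequality bound its failure probability by $1/2$.

**Remark 2 (the weighted norm).** Bound (1) also holds for the norm that weights block $\ell$ by $c_\ell$. Multiplying our bound by $\max_\ell c_\ell$ gives the rate $Q^{-2/3}$ in that norm, although (1) can then be smaller at small budgets. For one block with $d_0=0$, the weighted form of (1) gives leading cost $dL_R\Delta\sigma_1^2\varepsilon^{-4}$, whereas ours under (B1) is $dL\Delta\sqrt{c_1}\sigma_1\varepsilon^{-3}$. Theorem 2 is tight for (B2), and hence for Assumption B. For (B1) alone, it leaves this factor $\sqrt{c_1}$ open.

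## 6 CONCLUSION

Under Assumptions A and B, and in the regime of Theorem 2, stationarity on fixed-rank manifolds costs $\Theta(dL\Delta\sigma\varepsilon^{-3})$ forward passes. Neither the ambient dimension nor the distance to the rank-deficient boundary enters this cost. The results are theoretical. Whether the rate can be attained with $O(d)$ memory remains open.

## A PROOFS FOR THE ANCHORED ESTIMATOR

### A.1 Technical lemmas

**Lemma 1 (Gaussian probes in a seminorm).** *Let $|\cdot|$ be a seminorm on $\mathcal E$, and let $\omega^2=\mathbb E|Z|^2$ for standard Gaussian $Z$. Let $(h_i,Z_i)_{i\le n}$ be adapted to $(\mathcal F_i)$, with $Z_i$ standard Gaussian and independent of $(\mathcal F_{i-1},h_i)$. Then*
$$\mathbb E\max_{k\le n}\Big|\sum_{i\le k}\big(\langle h_i,Z_i\rangle Z_i-\mathbb E[h_i\mid\mathcal F_{i-1}]\big)\Big|^2\le144\,\omega^2\sum_i\mathbb E\|h_i\|^2.$$

*Proof.* For a unit vector $v$, Jensen's inequality applied to $\mathbb E[Z\mid\langle Z,v\rangle]=\langle Z,v\rangle v$ gives $|v|\le\omega$. Thus
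$$|\cdot|\le\omega\|\cdot\|.\tag{9}$$

Put $\mathsf V=\sum_i\mathbb E\|h_i\|^2$. Write $h_i=\|h_i\|\hat h_i$ with $\|\hat h_i\|=1$, and let $\gamma_i=\langle\hat h_i,Z_i\rangle$. Take fresh standard normals $\gamma_i'$, and set $Z_i'=Z_i+(\gamma_i'-\gamma_i)\hat h_i$ and $\alpha_i=\gamma_i\|h_i\|$. Then $Z_i'$ is standard Gaussian, independent of the past and of $(h_i,\gamma_i)$, and
$$\langle h_i,Z_i\rangle Z_i=\alpha_iZ_i'+(\gamma_i^2-\gamma_i\gamma_i')h_i.$$
The last scalar factor has mean 1 and second moment 4. By Doob's inequality and (9), the centered partial sums of the last term have expected maximal squared seminorm at most $16\omega^2\mathsf V$.

For the first term, realize the $Z_i'$ as Brownian increments. The stochastic integral of the step process $(\alpha_i)$ has equal quadratic variation in all coordinates and zero covariations. By the Dambis–Dubins–Schwarz time change, its path is that of a standard Brownian motion $W$ in $\mathcal E$ up to the stopping time $\tau=\sum_i\alpha_i^2$. Note that $\mathbb E\tau=\mathsf V$.

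We apply the good-$\lambda$ argument of Burkholder & Gundy (1970) to $W^*=\sup_{t\le\tau}|W_t|$. Doob's weak inequality gives $\mathbb P(\sup_{s\le t}|W_s|\ge\lambda)\le t\omega^2/\lambda^2$. The strong Markov property, applied when $|W|$ first reaches $\lambda$, therefore yields
$$\mathbb P(W^*>2\lambda)\le\mathbb P(8\omega^2\tau>\lambda^2)+\tfrac18\mathbb P(W^*\ge\lambda).$$
Integrating against $2\lambda\,d\lambda$ gives $\mathbb E(W^*)^2\le64\omega^2\mathbb E\tau$, first for bounded $\tau$ and then by monotone convergence. Minkowski's inequality combines the two parts, with constant $(4+8)^2$. ∎

**Lemma 2 (rotation of singular spaces).** *Let $U$ and $\tilde U$ be the left singular factors of $a_\ell$ and of a rank-$r_\ell$ matrix $Y$. With $\delta=\|Y-a_\ell\|$,*
$$\|(I-UU^\top)\tilde U\|^2\le r_\ell w_\ell^2\,(1+\delta^2/R_\ell^2).$$
*The same bound holds for the right singular factors.*

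*Proof.* Let $\varsigma_i,u_i$ be the singular values and left singular vectors of $a_\ell$. Put $\theta_i=\|(I-\tilde U\tilde U^\top)u_i\|^2\le1$. The left side equals $r_\ell-\|U^\top\tilde U\|^2=\sum_i\theta_i$, and
$$\sum_i\varsigma_i^2\theta_i=\|(I-\tilde U\tilde U^\top)(a_\ell-Y)\|^2\le\delta^2.$$
If $\tau_{\ell,r_\ell}\le R_\ell$, then $w_\ell=1$ and the claim is immediate. Otherwise let $j$ be the least index with $\tau_{\ell,j}>R_\ell$. All but the $j-1$ smallest singular values satisfy $\varsigma_i^2\ge\tau_{\ell,j}^2/j$, so
$$\sum_i\theta_i\le j-1+j\delta^2/\tau_{\ell,j}^2.$$
By (4), both $j-1$ and $jR_\ell^2/\tau_{\ell,j}^2$ are at most $r_\ell w_\ell^2$. ∎

### A.2 Proof of Proposition 1

*Width.* For a standard Gaussian $m\times n$ matrix, $\mathbb P(\|Z\|_{\rm op}>\sqrt m+\sqrt n+t)\le e^{-t^2/2}$ (Davidson & Szarek, 2001). Let $\Lambda^2=\max_\ell\|Z_\ell\|_{\rm op}^2/(m_\ell+n_\ell)$. Taking $t^2=2(1+u)(m_\ell+n_\ell)$ and using the bound on $N$ gives $\mathbb P(\Lambda^2>8+4u)\le e^{-u}$. Hence $\mathbb E\Lambda^2\le12$.

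Since $r_\ell(m_\ell+n_\ell)\le2d_\ell$, inequality (3) gives
$$|Z|_*^2\le\|Z_0\|^2+\sum_{\ell\ge1}2r_\ell\|Z_\ell\|_{\rm op}^2\le\|Z_0\|^2+4\Lambda^2\sum_{\ell\ge1} d_\ell.$$
This proves the first bound. For $\|x-a\|\le R$, put $\delta_\ell=\|x_\ell-a_\ell\|$. By (3) and Lemma 2,
$$\sum_{\ell\ge1} w_\ell^{-2}\|P_{x,\ell}(I-P_{a,\ell})Z_\ell\|^2\le4\Lambda^2\sum_{\ell\ge1} d_\ell\Big(1+\frac{\delta_\ell^2}{R_\ell^2}\Big)\le8\Lambda^2d.$$
Thus $|Z|_a\le\|P_aZ\|+\Lambda\sqrt{8d}$, and $\mathbb E|Z|_a^2\le(1+\sqrt{96})^2d\le120d$.

*Variance.* Under (B2), use $\|\mathcal W\|_{\rm op}\le1$. Now assume (B1). Since variance is at most the second moment, Assumption A gives
$$\mathbb E\|\mathcal N(x)-\mathcal N(x')\|^2\le L^2\|x-x'\|^2.\tag{10}$$

Fix a block $\ell$, and let $j$ attain the maximum in (4). Form $x'$ from $a$ by removing the $j$ smallest singular triplets of that block. Let $U',V'$ be the remaining singular factors. Choose any $j$ orthonormal columns $U''\perp U'$ and $V''\perp V'$.

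For every $t>0$, adding $tU''V''^\top$ to the block produces a point of $\mathcal X$. Apply (B1) there and let $t\to0$, using (10). This gives
$$\mathbb E\|[U',U'']^\top\mathcal N_\ell(x')\|^2\le\sigma_\ell^2.$$
For uniformly random $U''$, the mean of $U'U'^\top+U''U''^\top$ dominates $(j/m_\ell)I$. Hence $\mathbb E\|\mathcal N_\ell(x')\|^2\le(m_\ell/j)\sigma_\ell^2$.

We have $\|a-x'\|=\tau_{\ell,j}$, while $w_\ell\le\sqrt{j/r_\ell}$ and $w_\ell\le R_\ell/\tau_{\ell,j}$. So (10) implies
$$w_\ell\big(\mathbb E\|\mathcal N_\ell(a)\|^2\big)^{1/2}\le\sqrt{m_\ell/r_\ell}\,\sigma_\ell+LR_\ell.$$
Because $m_\ell/r_\ell\le2c_\ell$ and $c_\ell\ge1$, block $\ell$ contributes at most $5c_\ell\sigma_\ell^2+2L^2R_\ell^2$ to $\mathbb E\|\mathcal W\mathcal N(a)\|^2$. Sum over the blocks and add $\sigma_0^2$. ∎

### A.3 Proof of Proposition 2

Along the actual trajectory, split every finite difference into a directional derivative and a remainder. Telescoping (5)–(7) gives
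$$G_t-\operatorname{grad}f(x_t)=P_{x_t}\mathcal W^{-1}E+P_{x_t}S_t+\beta_t.$$
Here $\beta_t$ collects the remainders, and $E,S_t$ are the following centered sums of the form in Lemma 1.

*Anchor error.* For $E$, include $\xi^\circ$ in the initial $\sigma$-field and take
$$h_i=\mathcal W\big(\nabla F(a;\xi_i)-\nabla F(a;\xi^\circ)\big)/B_0.$$
Proposition 1 and $\sigma\le LR=q\varepsilon$ give $\sum_i\mathbb E\|h_i\|^2\le14q^2\varepsilon^2/B_0$. Hence $\mathbb E|E|_a^2\le C\varepsilon^2/C_0$. Since $\|x_t-a\|\le R$, this controls the first term for the whole epoch.

*Recursive error.* For $S_t$, each probe at time $s$ has
$$h_i=\big(\nabla F(x_s;\xi_i)-\nabla F(x_{s-1};\xi_i)\big)/B_1.$$
Pad the epoch to $q-1$ batches by setting $h_i=0$ after it ends. Whether it has ended is known before each batch is drawn. Step 5 ensures $\sum_i\|h_i\|^2\le q\varepsilon^2/B_1$. Hence $\mathbb E\max_t|S_t|_*^2\le C\varepsilon^2/C_0$.

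*Remainders.* Use (2), (9), and $\mathbb E\|Z\|^6\le15\bar D^3$. The contributions of (5), (6), and (7) to the $L^2$ norm of $\max_t\|\beta_t\|$ are at most $CL\mu\sqrt d\,\bar D^{3/2}$, $CL\mu q\bar D^{3/2}$, and $L\mu\sqrt d/2$, respectively. Their sum is at most $C\varepsilon/C_0$.

Taking $C_0$ sufficiently large completes the proof. ∎

## B CONVERGENCE ANALYSIS

*Proof of Theorem 1.* Put $e_t=G_t-\operatorname{grad}f(x_t)$, $\mathsf E=\sum_{t<T}\|e_t\|^2$, and $\mathsf S=\sum_{t<T}\|D_t\|^2$. The direction $D_t$ is tangent, and (3) gives $\langle G_t,D_t\rangle=\|D_t\|^2\ge\|G_t\|^2/2$. The update follows a straight line, so
$$\begin{aligned}f(x_{t+1})&\le f(x_t)-\eta_t\langle G_t-e_t,D_t\rangle+\tfrac L2\eta_t^2\|D_t\|^2\\&\le f(x_t)-\tfrac{\eta_t}2\|D_t\|^2+\eta_t\|e_t\|^2.\end{aligned}$$
Summing yields the pathwise bound
$$\mathsf S\le8L\Delta+4\mathsf E.\tag{11}$$

Let $J\le T$ be the number of epochs. Every epoch except possibly the last meets a condition of Step 5. Since $\|x_{t+1}-x_t\|\le\|D_t\|/(2L)$,
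$$J\le1+\frac Tq+\frac{\mathsf S}{4q\varepsilon^2}.\tag{12}$$

An epoch contains at most $\min\{q,T\}$ iterates, and the event $\{J\ge j\}$ is determined before epoch $j$ begins. Proposition 2 shows that $\mathbb E\mathsf E$ is finite. With (11) and (12), it gives
$$\mathbb E\mathsf E\le\frac{\varepsilon^2}{100}\min\{q,T\}\,\mathbb EJ\le\frac{2T\varepsilon^2+2L\Delta+\mathbb E\mathsf E}{100}.$$
Since $L\Delta\le T\varepsilon^2/64$, we obtain $\mathbb E\mathsf E\le T\varepsilon^2/48$. Therefore
$$\sum_{t<T}\mathbb E\|\operatorname{grad}f(x_t)\|^2\le4\mathbb E\mathsf S+2\mathbb E\mathsf E\le32L\Delta+18\mathbb E\mathsf E\le T\varepsilon^2.$$

Finally, $\mathbb E\mathsf S\le T\varepsilon^2$, so $\mathbb EJ\le1+2T/q$. The expected cost is at most
$$4B_0\,\mathbb EJ+(4B_1+2d)T=O(dq^2+dqT),$$
which gives (8). ∎

## C PROOF OF THE LOWER BOUND

We construct a Euclidean instance with $K$ stages, each requiring the recovery of a new direction from noisy linear measurements. We then place a copy of it at every critical point of a fixed function on $\mathcal X$.

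### C.1 A Euclidean instance

Fix smooth scalar functions with the following properties:

- $\vartheta(t)=0$ for $|t|\le2$, and $\vartheta(t)=\pi/2$ for $|t|\ge3$.
- $\psi$ is nondecreasing and vanishes on $[-1,1]$. Also $\psi'=1$ for $2\le|t|\le3$, and $\psi'=0$ for $|t|\ge4$.
- $\alpha$ is nondecreasing, equals 0 for $t\le1/16$, and equals 1 for $t\ge1/8$.
- $\kappa(t)=(1+\tanh t)/(2\|\alpha'\|_\infty)$.

On $\mathbb R^k$, let $\phi(z)=\sqrt{1+\|z\|^2}$ and $p(z)=\nabla\phi(z)=z/\phi(z)$. The first three derivatives of $p$ have absolute bounds. Moreover,
$$\phi^{-2}=1-\|p\|^2,\qquad Dp=(I-pp^\top)/\phi\succeq\phi^{-3}I,\qquad (Dp)\,p=p/\phi^3.\tag{13}$$

Let $\nu\ge1$. The hidden data are orthonormal columns $V=[v_1,\dots,v_K]\in\mathbb R^{k\times K}$ and vectors $u_1,\dots,u_K\in\mathbb R^k$ with norms in $[0.9,2]$. A sample $\xi=(g_1,\dots,g_K)$ consists of independent $N(0,I/k)$ vectors conditioned on $\|g_j\|\le2$. For $s\in\mathbb R^K$ and $\|p\|\le1$, define
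$$\chi_j(s)=\cos^2\vartheta(s_j)\prod_{i<j}\sin^2\vartheta(s_i),$$
$$\Phi(s,p;\xi)=-A\sum_j\psi(s_j)-\sum_j\chi_j(s)\big[\langle u_j+\nu g_j,p\rangle+\alpha(\langle u_j,p\rangle)\kappa(s_j)\big].$$
For $\mathbf y=(y,z)\in\mathbb R^{2k}$, put $s(y)=\varrho V^\top p(y/\varrho)$ with $\varrho=A'\sqrt K$, and set
$$H(\mathbf y;\xi)=\Phi(s(y),p(z);\xi)+\zeta\varrho^2\big(\phi(y/\varrho)-1\big)+\phi(z)-1.$$
The absolute constants $A,\zeta,A'$ are chosen below. The means $h$ and $\bar\Phi$ of $H$ and $\Phi$ are obtained by setting every $g_j=0$.

**Lemma 3 (regularity and gradient barrier).** *There are absolute constants $C_*$ and $c_*\le1/16$ such that:*

1. *The second and third derivatives of $H(\cdot;\xi)$, and the value and gradient of $H-h$, are bounded by $C_*\nu$. Also $H(0;\xi)=0$ and $h\ge-C_*K$.*
2. *For some $b$ depending only on $K,\nu$, each $H(\cdot;\xi)$ is $b$-Lipschitz, and $\langle\nabla h(\mathbf y),\mathbf y\rangle\ge\|\mathbf y\|-b$.*
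3. *If $|s_K(y)|\le1$, then $\|\nabla h(\mathbf y)\|\ge c_*$.*

*Proof.* (1) Let $\Psi(s)=\bigotimes_i(\cos\vartheta(s_i),\sin\vartheta(s_i))$. For a unit vector $e$ and small $t,t'$,
$$\langle\Psi(s+te),\Psi(s+t'e)\rangle=\exp\sum_i\log\cos\big(\vartheta(s_i+te_i)-\vartheta(s_i+t'e_i)\big).$$
At $(0,0)$, summand $i$ vanishes together with its first derivatives. Its derivatives of orders 2 through 6 are $O(e_i^2)$. Differentiating $l$ times in each variable therefore gives $\|\partial_e^l\Psi\|\le C$ for $l\le3$.

We have $\chi_j=\|\Pi_j\Psi\|^2$ for mutually orthogonal coordinate projectors $\Pi_j$. Leibniz's rule and Cauchy–Schwarz give $\sum_j|\partial_e^l\chi_j|\le C$ for $0\le l\le3$. Hence the second sum in $\Phi$ and its first three derivatives are $O(\nu)$. In $\bar\Phi$ they are $O(1)$.

The first sum has value $O(K)$, gradient $O(\sqrt K)$, and second and third derivatives $O(1)$. The $l$-th derivative of $s(y)$ is $O(\varrho^{1-l})$. The chain rule now proves (1) and the Lipschitz bound in (2).

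(2) By (13), $Dp(z)z$ is bounded. So the contribution of $\bar\Phi$ to $\langle\nabla h,\mathbf y\rangle$ is bounded in terms of $K$. The remaining terms contribute at least $\zeta\varrho(\|y\|-\varrho)+\|z\|-1$, and below we ensure $\zeta\varrho\ge1$.

(3) Choose $A$ so that $|\partial_{s_i}\bar\Phi|\ge1$ whenever $2\le|s_i|\le3$. Let $\kappa_0=\min_{[-2,2]}\kappa'\in(0,1)$ and $\zeta=\kappa_0/30$. Choose $A'$ so that always $\zeta\varrho\ge\max\{5,2\|\nabla_s\bar\Phi\|\}$. We first show that either $\|\nabla_zh\|\ge1/16$, or
$$|s_i|\le3\quad\text{and}\quad|\partial_{s_i}\bar\Phi|\ge\kappa_0\quad\text{for some }i.\tag{14}$$

If some $|s_i|$ lies in $[2,3]$, then (14) holds. Otherwise let $j$ be the first index with $|s_j|<2$. Near $s$, we have $\chi_j=1$ and all other $\chi_i=0$. Put $t=\langle u_j,p(z)\rangle$. If $t>1/8$, then $\partial_{s_j}\bar\Phi=-A\psi'(s_j)-\kappa'(s_j)\le-\kappa_0$, which gives (14).

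If $t\le1/8$, then $\nabla_zh=p-\beta(Dp)u_j$ with $\beta=1+\alpha'(t)\kappa(s_j)\in[1,2]$. When $\|p\|^2\ge1/2$, (13) gives $\langle\nabla_zh,p\rangle\ge1/4$. Otherwise it gives
$$-\langle\nabla_zh,u_j\rangle\ge0.81\cdot2^{-3/2}-1/8\ge1/8.$$
In both cases $\|\nabla_zh\|\ge1/16$.

Now assume (14), and put $\tilde p=p(y/\varrho)$. Then
$$\nabla_yh=Dp(y/\varrho)V\nabla_s\bar\Phi+\zeta\varrho\tilde p.$$
If $\|\tilde p\|^2\ge1/2$, this vector has norm at least $\zeta\varrho(2^{-1/2}-1/2)\ge1$. Otherwise, using $\langle v_i,\tilde p\rangle=s_i/\varrho$,
$$|\langle v_i,\nabla_yh\rangle|\ge\kappa_0/\sqrt2-3\|\nabla_s\bar\Phi\|/\varrho-3\zeta\ge\kappa_0/2.$$
Take $c_*=\min\{1/16,\kappa_0/2\}$. ∎

### C.2 Query cost

Put $n_0=\lfloor k\nu^2/1024\rfloor$.

**Lemma 4 (one stage).** *Let $u,g^{(1)},g^{(2)},\dots$ be independent $N(0,I/k)$ vectors. Suppose an algorithm adaptively chooses $n_0$ pairs $(i_t,p_t)$ with $\|p_t\|\le1$ and observes $\langle u+\nu g^{(i_t)},p_t\rangle$. Then*
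$$\mathbb P\big(\max_t\langle u,p_t\rangle>1/16\big)\le(n_0+2)e^{-ck}.$$

*Proof.* Fix the algorithm's seed. Apply Gram–Schmidt separately to the directions used with each sample, and discard redundant observations. This produces unit directions $e_t$. Given $u$ and the past, the new observation is $N(\langle u,e_t\rangle,\nu^2/k)$.

By Bayes' rule, the posterior of $u$ is Gaussian with some mean $\bar u$ and precision $\Gamma=k(I+\nu^{-2}\sum_te_te_t^\top)$. The logarithm of the posterior-to-prior density ratio is
$$\iota=\tfrac12\log\det(\Gamma/k)+\tfrac12k\|u\|^2-\tfrac12(u-\bar u)^\top\Gamma(u-\bar u).$$
The first term is at most $n_0/(2\nu^2)\le k/2048$. Each of the two quadratic forms has marginal law $\chi_k^2$. Chi-square concentration therefore gives $\mathbb P(\iota>k/1024)\le2e^{-ck}$.

On $\{\iota\le k/1024\}$, the joint law of $u$ and the transcript has density at most $e^{k/1024}$ relative to the product of their marginals. Under that product, the event in the lemma has probability at most $n_0e^{-k/512}$. Combining these bounds proves the claim. ∎

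**Lemma 5 (all stages).** *Let $k\ge CK\log(2k\nu)$. For every algorithm using fewer than $Kn_0$ evaluations of $H$, there are hidden data for which its output satisfies $\|\nabla h\|\ge c_*$ with probability at least $3/4$.*

*Proof.* Draw $V$ uniformly. Draw the $u_j$ independently from $N(0,I/k)$, conditioned on the required norms. At most $Kn_0$ samples are used. Removing the conditioning from all $u_j$ and $g_j$ therefore changes probabilities by at most $CK^2n_0e^{-ck}$, and we work without it.

Treat the output as a last query, and divide the queries into $K$ consecutive phases of length at most $n_0$. Consider a simulated run. In phase $j$, it answers using the formula for $H$ with $s_i$ replaced by zero for $i\ge j$, and with the term $\alpha(\langle u_j,p\rangle)\kappa(s_j)$ deleted. This answer depends only on the query, on $(v_i,u_i,g_i)_{i<j}$, and on $\langle u_j+\nu g_j,p(z)\rangle$. It equals the true answer whenever
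$$|s_i(y)|\le1\ \text{ for all }i\ge j,\qquad\langle u_j,p(z)\rangle\le1/16.\tag{15}$$

Given $v_1,\dots,v_{j-1}$ and the simulated transcript through phase $j$, each $v_i$ with $i\ge j$ is uniform on the unit sphere of a space of dimension at least $k/2$. By spherical concentration, each query violates $|s_i|\le1$ with probability at most $2e^{-k/(4\varrho^2)}$.

Earlier phases do not involve $u_j$ or the $j$-th components of the samples. Conditioning on all other hidden variables, Lemma 4 controls the second condition in (15) throughout phase $j$.

The total failure probability is at most $CK^2n_0e^{-ck/K}\le1/4$. Outside this event, the true and simulated runs coincide, and the output has $|s_K|\le1$. Apply Lemma 3(3), and fix the hidden data by averaging. ∎

### C.3 Transfer to the manifold

Let $x^\natural\in\mathcal E$ have zero Euclidean part and matrix blocks of the form $[\operatorname{diag}(\lambda_1,\dots,\lambda_m),0]$, with $\lambda_1>\dots>\lambda_m>0$. Put $\mathcal B(x)=\frac12\|x-x^\natural\|^2$. Its critical points are classical (Helmke & Shayman, 1995). We verify the properties we need.

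**Lemma 6 (background function).** *On $\mathcal X$, the function $\mathcal B$ has a finite set $\mathcal C$ of critical points, all nondegenerate, and a unique minimizer $a^*$. As $\|\operatorname{grad}\mathcal B(x)\|\to0$, we have $\operatorname{dist}(x,\mathcal C)=O(\|\operatorname{grad}\mathcal B(x)\|)$.*

*Proof.* It suffices to treat one block, with target $Y$. Uniqueness of the minimizer follows from Eckart–Young. At a critical point, $X=UU^\top Y=YVV^\top$, so $YY^\top U=U\Sigma^2$. Hence $X$ retains exactly $r$ diagonal entries of $Y$, indexed by a set $I$.

After permuting indices, nearby rank-$r$ matrices have the form
$$\begin{pmatrix}Y_I+E_1&E_2\\E_3&E_3(Y_I+E_1)^{-1}E_2\end{pmatrix}.$$
In this chart, the quadratic part of $\mathcal B$ is
$$\tfrac12\sum_{l=1}^3\|E_l\|^2-\sum_{i\in I}\ \sum_{j\le m,\ j\notin I}\frac{\lambda_j}{\lambda_i}(E_3)_{ji}(E_2)_{ij}.$$
It is nondegenerate because $\lambda_j\ne\lambda_i$.

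At any $X$, we have $\|X-UU^\top Y\|\le\|\operatorname{grad}\mathcal B(X)\|$. The $r$ nonzero singular values of $UU^\top Y$ lie in $[\lambda_m,\lambda_1]$. Thus points with sufficiently small gradient lie in a compact subset of the manifold. Compactness and nondegeneracy give the last claim. ∎

*Proof of Theorem 2.* **Scaling.** Set
$$k=\lfloor d/4\rfloor,\quad\varepsilon'=\frac{3\varepsilon}{c_*},\quad\lambda=\frac\sigma L,\quad\nu=\frac{\sigma}{2C_*\varepsilon'},\quad K=\Big\lfloor\frac{\Delta}{C_*\varepsilon'\lambda}\Big\rfloor.$$
The hypotheses give $\nu,K\ge1$ and the dimension condition of Lemma 5. Let $\tilde H(\mathbf y;\xi)=\varepsilon'\lambda H(\mathbf y/\lambda;\xi)$, with mean $\tilde h$.

By Lemma 3, the gradient noise, second derivative, and third derivative of $\tilde H$ are bounded by $\sigma/2$, $L/2$, and $L^2/(2\sigma)$. Also $\tilde h(0)=0$ and $\tilde h\ge-\Delta$. For some $R_0$,
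$$\langle\nabla\tilde h(\mathbf y),\mathbf y\rangle\ge3\varepsilon\|\mathbf y\|\qquad\text{whenever }\|\mathbf y\|\ge R_0.\tag{16}$$

**Construction.** At each $a\in\mathcal C$, the Riemannian Hessian $\mathcal H_a$ of $\mathcal B$ has at least $d/2\ge2k$ eigenvalues of a common sign $\epsilon_a$. Let $J_a:\mathbb R^{2k}\to T_a\mathcal X$ have corresponding orthonormal eigenvectors as columns. Then $S_a=\epsilon_aJ_a^\top\mathcal H_aJ_a\succ0$, and $\epsilon_{a^*}=1$.

Fix a smooth cutoff $\beta:\mathcal E\to[0,1]$ equal to 1 near zero. Take its compact support so small that its translates by the points of $\mathcal C$ are disjoint. Require also that $\mathcal B-\mathcal B(a^*)$ is bounded below by a positive constant on each translate with $a\ne a^*$. For large $\gamma$, set $x_0=\gamma^2a^*$ and
$$F(x;\xi)=\gamma^3\mathcal B(x/\gamma^2)+\sum_{a\in\mathcal C}\epsilon_a\,\beta(x/\gamma^2-a)\,\tilde H\big(J_a^\top(x-\gamma^2a);\xi\big).\tag{17}$$
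From here on, asymptotics refer to $\gamma\to\infty$ with all other parameters fixed. They are uniform in the hidden data and samples, so $\gamma$ and $x_0$ reveal nothing about them.

**Admissibility.** On each support, $\tilde H=O(\gamma^2)$, and the $l$-th derivative of the cutoff is $O(\gamma^{-2l})$. The first term of (17) has Hessian $I/\gamma$, and $\tilde H-\tilde h$ is bounded. Hence the noise, second-derivative, and third-derivative bounds increase by only $o(1)$. The sum in (17) has gradient $O(1)$.

On the part of $\mathcal X$ in the support around $x_0$, we have $f\ge f(x_0)-\Delta$. On the other supports, the background exceeds $f(x_0)$ by $\Omega(\gamma^3)$, which dominates $\tilde h$. On the rest of $\mathcal X$, $f\ge f(x_0)$. Thus the instance is admissible for large $\gamma$.

**Stationary points.** Suppose $\|\operatorname{grad}f(x)\|\le2\varepsilon$, and put $\bar x=x/\gamma^2$. Since $P_x=P_{\bar x}$, we have $\|\operatorname{grad}\mathcal B(\bar x)\|=O(1/\gamma)$. By Lemma 6, $\|\bar x-a\|=O(1/\gamma)$ for the nearest $a\in\mathcal C$. The cutoff therefore equals 1 near $x$, and
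$$P_x=P_a+O(1/\gamma),\qquad\operatorname{grad}\mathcal B(\bar x)=\mathcal H_aP_a(\bar x-a)+O(\gamma^{-2}).$$
With $\mathbf y=J_a^\top(x-\gamma^2a)$, this gives
$$\epsilon_aJ_a^\top\operatorname{grad}f(x)=S_a\mathbf y/\gamma+\nabla\tilde h(\mathbf y)+O(1/\gamma).$$
If $\|\mathbf y\|\ge R_0$, taking the inner product with $\mathbf y/\|\mathbf y\|$ contradicts (16), because $S_a\succ0$. So $\|\mathbf y\|<R_0$, and
$$\|\nabla\tilde h(\mathbf y)\|\le2\varepsilon+O(1/\gamma)<3\varepsilon.$$

**Reduction.** Each evaluation of (17) needs at most one evaluation of $\tilde H$. Every $2\varepsilon$-stationary output yields, without further queries, a point with $\|\nabla\tilde h\|<3\varepsilon=c_*\varepsilon'$. By Lemma 5, an algorithm with fewer than $Kn_0$ evaluations therefore fails with probability at least $3/4$ on some instance. Finally,
$$Kn_0\ge c\,\frac{L\Delta}{\sigma\varepsilon}\cdot\frac{d\sigma^2}{\varepsilon^2}=c\,\frac{dL\Delta\sigma}{\varepsilon^3}.\qquad∎$$
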